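# Counterfactual Independence in Maximal Ancestral Graphs Is a Matching Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximal ancestral graph (MAG) stands for many causal DAGs with latent variables, and a conclusion may be drawn from it only if all of them agree. Zhang (2007) observed that their agreement about independence after a graph surgery is not, in general, m-separation in any single graph. We ask what it is instead. For acyclic models without selection bias, with finite ranges that are not fixed in advance, we characterize the conditional independences among potential outcomes that a MAG entails, for any number of worlds. Entailment fails exactly when a certain matching has an augmenting path. It is therefore decidable in polynomial time, and Tutte's theorem yields a separation criterion for it. Conversely, every augmenting-path problem in a general graph occurs as a two-world instance. When only a partial ancestral graph (PAG) is known, entailment of single-world statements is still decidable in polynomial time, but entailment of two-world statements is coNP-complete.

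## 1 INTRODUCTION

Many causal arguments rest on an independence between quantities that would be observed under an intervention. Adjustment rests on ignorability, and mediation analysis rests on an independence between outcomes under two different interventions (Pearl 2001). Given the causal DAG, such statements can be read off a suitably modified graph. Observed independences, however, determine only an equivalence class of DAGs, and we then need the statements on which the whole class agrees.

Zhang (2007, 2008a) used this unanimity rule to extend the do-calculus of Pearl (1995) to MAGs and PAGs. His surgery on a MAG replaces each *invisible* arrow out of a manipulated variable by a bi-directed edge, since such an arrow may hide a confounder. Separation in the resulting graph implies separation in every manipulated DAG (Zhang 2007, Corollary 3). He pointed out that the converse fails, and that no other choice of a single graph repairs it. Each invisible arrow can be confounded, but they cannot always be confounded together.

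Later work has settled several related problems. Jaber et al. (2022) characterized the unanimous applications of Pearl's three rules, and Chen and Mooij (2026) extended this to selection bias. Park and Lee (2026) gave a complete algorithm for identifying counterfactual probabilities from a PAG, and showed that recognizing impossible counterfactual events is coNP-complete. An independence can be guaranteed even when the distribution concerned is not identified, and complete criteria for cross-world independence have, to our knowledge, required a known diagram (Correa and Bareinboim 2025).

In this paper we determine exactly which counterfactual independences are unanimous. We assume acyclicity, no selection bias, and finite ranges that are not fixed in advance. For a MAG, the conflicts among confounders reduce to the constraint that defines an alternating path, so a single augmenting-path search decides entailment (Theorem 1). Matching in general graphs is really present, since every augmenting-path problem is an instance (Theorem 2). For Zhang's own surgeries the answer is simpler, and we obtain an exact form of his corollary (Theorem 3). For a PAG, a single-world statement about two variables can be decided from two MAGs (Theorem 4). With a second world, or with separation in a randomized experiment, the problem becomes coNP-complete (Theorem 5).

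Section 2 gives the background. Sections 3 and 4 treat MAGs and PAGs respectively. Section 5 works through two examples, and Section 6 closes with open questions.

## 2 PRELIMINARIES

### 2.1 DIAGRAMS, MAGs AND PAGs

A *diagram* over the observed variables $\mathbf O$ has arrows and bi-directed edges and no directed cycle. Two vertices may be joined by one edge of each kind. The surgery $\mathcal G_{\underline{\mathbf Y}}$ deletes the arrows out of $\mathbf Y$, and $\mathcal G_{\overline{\mathbf X}}$ deletes all edges with an arrowhead in $\mathbf X$.

The latent projection of a DAG onto $\mathbf O$ is a diagram. Projection preserves ancestry and separation among $\mathbf O$ and commutes with both surgeries. Every diagram is the projection of its *canonical DAG*, which has one latent parent for each bi-directed edge. We may therefore quantify over diagrams in place of DAGs.

A MAG is a diagram in which no vertex is an ancestor of one of its spouses and every non-adjacent pair can be m-separated. It *represents* the diagrams that have the same ancestral relations and the same m-separations. A PAG displays the edge marks common to a Markov equivalence class of MAGs, with circles elsewhere. It represents every diagram that one of those MAGs represents.

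We write $\mathrm{Pa}$, $\mathrm{Sp}$ and $\mathrm{An}$ for parents, spouses and ancestors, taking unions for sets. A set $S$ is *ancestral* if $\mathrm{An}(S)=S$, and $\mathcal G[S]$ is the induced subgraph. A *district* is a connected component under bi-directed edges, and the *family* of a district $D$ is $D\cup\mathrm{Pa}(D)$. For ancestral $S$, the *moral graph* of $\mathcal G[S]$ joins two vertices when they lie in a common family of $\mathcal G[S]$.

**Proposition 1 (Richardson 2003, Richardson and Spirtes 2002).** *Sets $\mathbf A$ and $\mathbf B$ are m-separated by $\mathbf C$ in $\mathcal G$ if and only if $\mathbf C$ separates them in the moral graph of $\mathcal G[\mathrm{An}(\mathbf A\cup\mathbf B\cup\mathbf C)]$. Vertices $V$ and $W$ are adjacent in the MAG representing $\mathcal G$ if and only if they are adjacent in the moral graph of $\mathcal G[\mathrm{An}(\{V,W\})]$.*

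Thus the moral graph of an ancestral set records which pairs are m-connected given the rest of the set. Two diagrams with the same ancestral relations are Markov equivalent exactly when their moral graphs agree on every ancestral set.

We also use the standard walk form of m-connection. A walk between $A$ and $B$ is *open* given $\mathbf C$ if $A$ and $B$ occur only at its ends, every collider on it is in $\mathbf C$, and no non-collider is. For $A,B\notin\mathbf C$, such a walk exists exactly when they are m-connected given $\mathbf C$. Every vertex on it is an ancestor of $\{A,B\}\cup\mathbf C$.

Following Zhang and Spirtes (2005), call a MAG in the class of a PAG $\mathcal P$ a *LEG* (loyal equivalent graph) if all its bi-directed edges appear in $\mathcal P$. An arrow $U\to V$ is *covered* if $\mathrm{Pa}(V)=\mathrm{Pa}(U)\cup\{U\}$ and $\mathrm{Sp}(V)=\mathrm{Sp}(U)$.

**Proposition 2.**

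1. *For each MAG in the class, some LEG contains all its arrows.*
2. *Any LEG can be turned into any other by reversing, once each, the arrows on which they differ. This can be done so that each arrow is covered when reversed and each intermediate graph is a LEG.*
3. *The ∘–∘ edges of $\mathcal P$ form a chordal graph $\Sigma$. The LEGs are the graphs obtained by turning every ∘→ into → and orienting $\Sigma$ with no directed cycle and no unshielded collider.*

Parts 1 and 2 are Proposition 2 and Theorem 2, with its proof, of Zhang and Spirtes (2005). For part 3 see Zhang (2008b).

### 2.2 COUNTERFACTUAL INDEPENDENCE IN A KNOWN DIAGRAM

A *model* of $\mathcal G$ gives each variable a finite range and an equation $V=f_V(\mathrm{Pa}(V),\varepsilon_V)$. The noises of two disjoint sets of variables must be independent whenever no bi-directed edge joins the sets. A structural model with independent errors on a DAG with latent variables is a model of its projection. A model of $\mathcal G$ is also a model of every diagram containing $\mathcal G$.

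A *world* is an assignment $\mathbf x$ to some set $\mathbf X\subseteq\mathbf O$, and the empty assignment is the actual world. The potential outcome $V(\mathbf x)$ is computed from $f_V$ by giving each parent $P$ the value $x_P$ if $P\in\mathbf X$ and the value $P(\mathbf x)$ otherwise. For $V\in\mathbf X$ this is the natural value of $V$, as in Richardson and Robins (2013).

A *statement* is an assertion $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ about finite sets of potential outcomes. A MAG or PAG *entails* it if it holds in every model of every represented diagram, for all finite ranges containing the values named in the statement.

Fix a diagram and a statement. The *term* of $V(\mathbf x)$ is the symbol $V$ followed by a list with one entry for each parent $P$. The entry is $x_P$ if $P\in\mathbf X$, and the term of $P(\mathbf x)$ otherwise. Potential outcomes with the same term are equal, so we identify them. We then drop from $\mathbf A$ and $\mathbf B$ any term that lies in $\mathbf C$.

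Let $N$ consist of the terms in the statement and all their subterms. The *parents* of a term are the terms in its list. Let $R$ be the set of variables that have a term in $N$. These objects depend only on the arrows of the diagram.

**Definition 1 (noise graph).** *The undirected graph $H(\mathcal G)$ has as vertices the terms in $N\setminus\mathbf C$ and a vertex $\varepsilon_V$ for each $V\in R$. For each term $\tau\in N$ of $V$, it joins $\varepsilon_V$ to $\tau$ and to the parents of $\tau$, omitting those in $\mathbf C$. It also joins $\varepsilon_V$ to $\varepsilon_W$ whenever $V\leftrightarrow W$ is in $\mathcal G$.*

The next lemma is a moralized form of the criterion of Correa and Bareinboim (2025), which builds on Balke and Pearl (1994) and Shpitser and Pearl (2007). We prove the version that we need. A vertex common to $\mathbf A$ and $\mathbf B$ counts as a path.

**Lemma 1.** *The statement holds in every model of $\mathcal G$ if and only if $H(\mathcal G)$ has no path from $\mathbf A$ to $\mathbf B$. If it fails, it fails in a model with independent errors on the canonical DAG.*

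*Proof.* Suppose there is no path, and let $K$ be the union of the components that meet $\mathbf A$. Split $R$ into $R_1=\{V:\varepsilon_V\in K\}$ and the remainder $R_2$. The event that $N$ takes given values is $E_1\cap E_2$, where $E_i$ says that those values satisfy the equations for all terms of variables in $R_i$. No bi-directed edge joins $R_1$ to $R_2$, so $E_1$ and $E_2$ are independent. Moreover, $P(E_1)$ depends only on the values of the terms in $K\cup\mathbf C$, and $P(E_2)$ only on the values of the terms outside $K$. This factorization gives the statement.

Suppose there is a path. Form a DAG from $N$ by making $\varepsilon_V$ a parent of every term of $V$, and giving $\varepsilon_V$ and $\varepsilon_W$ a new common parent for each edge $V\leftrightarrow W$ within $R$. Every vertex is an ancestor of $\mathbf A\cup\mathbf B\cup\mathbf C$, and the path yields a path avoiding $\mathbf C$ in the moral graph. Hence some binary Bayesian network on this DAG violates the statement (Meek 1995).

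To realize that network, let the range of $V$ consist of its named values, a default value, and the pairs $(\tau,b)$, where $\tau\in N$ is a term of $V$ and $b$ is a bit. The function $f_V$ first replaces each pair among its arguments by its first entry. If the resulting list is that of a term $\tau\in N$ of $V$, it returns $(\tau,b)$. Here $b$ is drawn, with private randomness, from the network's distribution for $\tau$ given the bits of its parents and of $\varepsilon_V$. Otherwise $f_V$ returns the default. By induction, the potential outcome with term $\tau$ always has first entry $\tau$, and the bits have the network's joint distribution. ∎

For a statement in a single world $\mathbf y$, the terms form an ancestral subgraph of $\mathcal G_{\underline{\mathbf Y}}$. By Proposition 1, the criterion is then m-separation in $\mathcal G_{\underline{\mathbf Y}}$, as in Richardson and Robins (2013).

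## 3 INDEPENDENCE W.R.T. MAGs

Fix a MAG $\mathcal M$. For an arrow $V\to W$, let $D(V,W)$ be the district of $V$ in $\mathcal M[\mathrm{Pa}(W)]$. Zhang's definition of visibility can be restated as follows: the arrow is *invisible* if every parent and every spouse of $D(V,W)$ is adjacent to $W$.

**Definition 2 (blocks and targets).** *If $V\to W$ is invisible, the set $D(V,W)$ is a* block*, and $W$ is a* target *of that block.*

A block may have several targets, and different blocks may overlap. If $W$ is a target of $D$, then no parent or spouse of $D$ is a child of $W$, because $\mathcal M$ is ancestral. A spouse of $D$ that is a parent of $W$ belongs to $D$. Hence

$$D\cup\mathrm{Pa}(D)\subseteq\mathrm{Pa}(W),\qquad \mathrm{Sp}(D)\setminus D\subseteq\mathrm{Sp}(W).\tag{$*$}$$

Zhang (2007, 2008a) showed that any one invisible arrow can be confounded. We need to confound many at once.

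**Lemma 2.** *Choose at most one target for each block. For each chosen pair $(D,W)$, add to $\mathcal M$ the edges $V\leftrightarrow W$ for all $V\in D$. The resulting diagram $\mathcal G$ is represented by $\mathcal M$.*

*Proof.* The arrows are unchanged, so it suffices to compare moral graphs on an ancestral set $S$. Consider a chosen pair $(D,W)$ with $W\in S$. If $D$ has a spouse in $S\setminus D$, that vertex is a spouse of $W$ by $(*)$, and the new edges stay inside a district of $\mathcal M[S]$. Otherwise $D$ is itself a district of $\mathcal M[S]$, and we say that it *points to* the district containing $W$.

By $(*)$, the family of a district is properly contained in the family of the district to which it points. So pointing has no cycles. Each district also points to at most one other. Every district of $\mathcal G[S]$ is therefore a union of districts of $\mathcal M[S]$ that all lead, by pointing, to a single one of them. Its family is the family of that one, so the moral graphs agree. ∎

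Other represented diagrams may confound a block with several targets. The next lemma will supply a shortcut whenever they do.

**Lemma 3.** *Every diagram $\mathcal G$ represented by $\mathcal M$ is contained in a diagram $\mathcal G^*\supseteq\mathcal M$ that has the same arrows as $\mathcal M$, is represented by $\mathcal M$, and has the following properties.*

1. *If $V\leftrightarrow U\leftrightarrow W$ with $V\ne W$ and $U\in\mathrm{An}(\{V,W\})$, then $V\leftrightarrow W$.*
2. *Each bi-directed edge outside $\mathcal M$ is parallel to an invisible arrow $V\to W$, and then $V'\leftrightarrow W$ is in $\mathcal G^*$ for all $V'\in D(V,W)$.*

*Proof.* Give $\mathcal G^*$ the arrows of $\mathcal M$, and put in $V\leftrightarrow W$ whenever $V$ and $W$ share a district of $\mathcal G[\mathrm{An}(\{V,W\})]$. Then $\mathcal G\subseteq\mathcal G^*$, and property 1 holds.

Let $V$ and $W$ be adjacent in $\mathcal M$. By Proposition 1 they lie in the family of some district $\Delta$ of $\mathcal G[\mathrm{An}(\{V,W\})]$. If their edge has an arrowhead at $W$, then $W$ has no child in this subgraph, so $W\in\Delta$. It follows that the bi-directed edges of $\mathcal M$ are in $\mathcal G^*$. It also follows that the tail of each arrow of $\mathcal M$ is already in the family of the district of its head. Passing from $\mathcal G$ to $\mathcal G^*$ thus changes no district and no family of any ancestral set, so $\mathcal M$ represents $\mathcal G^*$.

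The ends of a bi-directed edge outside $\mathcal M$ are adjacent in $\mathcal M$, say by $V\to W$. Applying property 1 along bi-directed paths in $D(V,W)$ gives $V'\leftrightarrow W$ for every $V'\in D(V,W)$. Any parent or spouse $Z$ of $D(V,W)$ then shares a family with $W$ in $\mathcal G^*[\mathrm{An}(\{Z,W\})]$. So $Z$ is adjacent to $W$ in $\mathcal M$, and $V\to W$ is invisible. ∎

**Definition 3 (switch graph).** *Given a statement, start from $H(\mathcal M)$. For each block $D$ that has a target in $R$, add a vertex $s_D$, called a* switch*. Join it by an* input *edge to $\varepsilon_V$ for each $V\in D\cap R$, and by an* output *edge to $\varepsilon_W$ for each target $W\in R$. A path in this graph, with no repeated vertex, is* admissible *if it does not use two outputs of the same switch.*

Recall that an *augmenting path* for a matching joins two unmatched vertices and uses edges alternately outside and inside the matching. We can now state the main result.

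**Theorem 1 (entailment by a MAG).** *For a MAG $\mathcal M$ and a statement $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$, the following are equivalent.*

1. *$\mathcal M$ entails the statement.*
2. *The switch graph has no admissible path from $\mathbf A$ to $\mathbf B$.*
3. *There is a set $K$ of switches such that, once their outputs are deleted, no component meets two of the sets $\mathbf A$, $\mathbf B$ and $\{k\}$ for $k\in K$.*

*If $\mathcal M$ has $n$ vertices and $m$ edges and the statement mentions $w$ worlds, entailment is decided by one search for an augmenting path. The graph searched has size $O(w(n+m))$ and can be built in polynomial time.*

*Proof.* (1 ⇒ 2) Suppose there is an admissible path. For each switch $s_D$ on it, choose the target whose output the path uses. If the path uses two inputs, choose any target in $R$. Let $\mathcal G$ be the diagram given by Lemma 2. If $W$ was chosen for $D$, then in $H(\mathcal G)$ the vertex $\varepsilon_W$ is adjacent to $\varepsilon_V$ for every $V\in D\cap R$. Each passage through a switch can therefore be replaced by one or two edges of $H(\mathcal G)$. By Lemma 1 the statement fails in a model of $\mathcal G$.

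(2 ⇒ 1) Suppose the statement fails in a model of a represented diagram $\mathcal G$. This is also a model of $\mathcal G^*$, so $H(\mathcal G^*)$ has a path from $\mathbf A$ to $\mathbf B$. Call the output from $s_D$ to $\varepsilon_W$ *live* if $V\leftrightarrow W$ is in $\mathcal G^*$ for all $V\in D$. By Lemma 3(2), each edge of $H(\mathcal G^*)$ outside $H(\mathcal M)$ can be replaced by an input and a live output.

The switch graph thus has a walk from $\mathbf A$ to $\mathbf B$ all of whose outputs are live. Among the shortest such walks, take one with the fewest outputs. It is a path. Suppose it contains $\varepsilon_W - s_D - \varepsilon_{W'}$ with both edges outputs. Then $W\leftrightarrow V\leftrightarrow W'$ for any $V\in D$, and Lemma 3(1) gives $W\leftrightarrow W'$. If this edge is in $\mathcal M$, the walk can be shortened. If not, the two outputs can be replaced by an input and a live output. Either case contradicts our choice, so the path is admissible.

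(2 ⇔ 3) We split vertices, a standard device for paths with forbidden transitions (see Szeider 2003). Add a terminal $\alpha$ adjacent to all of $\mathbf A$ and a terminal $\beta$ adjacent to all of $\mathbf B$. Replace every other vertex $v$ by two adjacent copies $v'$ and $v''$. Replace each edge by all edges between the copies of its ends, except that the outputs of a switch $s$ attach to $s''$ and not to $s'$. Call the result $J$.

The edges $v'v''$ form a matching $\mu$ that misses only $\alpha$ and $\beta$. An augmenting path enters each pair it visits through one copy and leaves through the other. Hence $\mu$ has an augmenting path exactly when there is an admissible path. By Berge's (1957) theorem, condition 2 says that $J$ has no perfect matching. By Tutte's (1947) theorem, this holds exactly when $J-T$ has more than $|T|$ odd components for some vertex set $T$.

For a set $K$ of switches, put $T_K=\{k'':k\in K\}$. The components of $J-T_K$ correspond to those of the switch graph with the terminals added and the outputs of $K$ deleted. A component is odd exactly when it contains an odd number of members of $K\cup\{\alpha,\beta\}$. Condition 3 therefore gives $|K|+2$ odd components, which implies condition 2.

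Conversely, assume condition 2, and take an inclusion-minimal $T$ as in Tutte's theorem. Since $J$ has an even number of vertices, $J-T$ has at least $|T|+2$ odd components. Each contains a terminal or a vertex whose $\mu$-partner lies in $T$. Counting shows that $T$ contains no terminal and no matched pair, and that the two terminals and the $|T|$ partners lie in distinct odd components.

Suppose some $z\in T$ is not of the form $s''$ for a switch $s$. Then every other neighbor of $z$ is also a neighbor of its partner. Restoring $z$ only enlarges the partner's component and leaves $|T|+1$ odd components, contrary to minimality. So $T=T_K$ for some $K$, and this $K$ satisfies condition 3.

Finally, $N$ has at most $wn$ terms, and equal terms can be recognized in topological order. The graph $H(\mathcal M)$ has $O(w(n+m))$ edges. The blocks with a given target are disjoint sets of its parents, so there are at most $m$ inputs and at most $m$ outputs in all. This gives the bound on $J$. ∎

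The search can be done by Edmonds' (1965) blossom algorithm. If it finds a path, the proof turns that path into a dissenting diagram. Otherwise a set $K$ certifies the independence, and checking the certificate only requires connected components.

One might hope that switch graphs are special enough for something simpler than general matching. The next result shows that they contain the whole problem. For a simple undirected graph $\Gamma$, let $\mathcal M_\Gamma$ be the DAG with one variable for each vertex and each edge of $\Gamma$, and with $V\to E\leftarrow V'$ for each edge $E=VV'$. Let the world $\mathbf x$ assign values to all the vertex variables.

**Theorem 2 (every augmenting-path problem occurs).** *Let $\mu$ be a matching of $\Gamma$, and let $A$ and $B$ be distinct unmatched vertices. Read as a MAG, $\mathcal M_\Gamma$ entails*

$$A\perp\!\!\!\perp B\ \mid\ \{E:E\in\mu\}\cup\{E(\mathbf x):E\notin\mu\}$$

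*if and only if no augmenting path for $\mu$ joins $A$ and $B$.*

*Proof.* Vertex variables have no parents or spouses, so all arrows are invisible. The blocks are the singletons $\{V\}$ for non-isolated vertices $V$, and the targets of $\{V\}$ are the edges at $V$. The components of $H(\mathcal M_\Gamma)$ are:

- the edges $A-\varepsilon_A$ and $B-\varepsilon_B$;
- an isolated vertex $\varepsilon_E$ for each $E\notin\mu$;
- a path $\varepsilon_V-V-\varepsilon_E-V'-\varepsilon_{V'}$ for each $E=VV'\in\mu$.

An admissible path from $A$ begins $A,\varepsilon_A,s_A,\varepsilon_E,s_V$ for some $E=AV\notin\mu$. It must leave $s_V$ by the input, which exists only if $V=B$ or $V$ is matched. If $V=B$, it ends with $\varepsilon_B,B$. If $F=VV'\in\mu$, it continues $\varepsilon_V,V,\varepsilon_F$. Going next to $s_{V'}$ would force $\varepsilon_{V'},V'$, which is a dead end. So it continues $V',\varepsilon_{V'},s_{V'}$ and leaves for an edge at $V'$ outside $\mu$, where the argument repeats.

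Thus each admissible path from $A$ to $B$ traces an augmenting path. Each augmenting path can be traced in this way, so Theorem 1 completes the proof. ∎

We now return to Zhang's surgeries. For variables $A$ and $B$, let $\mathcal M^{AB}_{\mathbf Y}$ be obtained from $\mathcal M$ by deleting all arrows out of $\mathbf Y$, except that the invisible arrows out of $\mathbf Y\cap\{A,B\}$ become bi-directed. We call these edges *converted*. Zhang's surgery converts the invisible arrows out of all of $\mathbf Y$. Ours depends on the pair being tested, which is how it escapes his remark about single graphs.

**Theorem 3 (exact surgery on a MAG).** *Let $\mathbf X,\mathbf Y,\mathbf C\subseteq\mathbf O$, and let $A,B\notin\mathbf C$ be distinct. Then $A$ and $B$ are m-separated by $\mathbf C$ in $\mathcal G_{\underline{\mathbf Y}\overline{\mathbf X}}$ for every $\mathcal G$ represented by $\mathcal M$ if and only if they are m-separated by $\mathbf C$ in $(\mathcal M^{AB}_{\mathbf Y})_{\overline{\mathbf X}}$.*

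*Proof.* Suppose they are connected in some $\mathcal G_{\underline{\mathbf Y}\overline{\mathbf X}}$, and hence in $\mathcal G^*_{\underline{\mathbf Y}\overline{\mathbf X}}$. Among the shortest open walks in the latter, take one with the fewest edges outside $\mathcal M$. Suppose it uses such an edge $V\leftrightarrow W$, parallel to the invisible arrow $V\to W$, with $V\notin\mathbf Y\cap\{A,B\}$. Note that $W\notin\mathbf X$.

If this occurrence of $V$ is an endpoint or a non-collider, then $V\notin\mathbf Y$, and we may use $V\to W$ in its place. Otherwise the preceding edge is $Z\to V$ or $Z\leftrightarrow V$. If $Z\neq W$, we may skip $V$, using $Z\to W$ by $(*)$ or $Z\leftrightarrow W$ by Lemma 3(1). If $Z=W$, the two occurrences of $W$ are both colliders or both non-colliders, and we may merge them. Each case contradicts the choice of walk. So all its edges outside $\mathcal M$ are converted, and it is open in $(\mathcal M^{AB}_{\mathbf Y})_{\overline{\mathbf X}}$.

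Conversely, an open walk in that graph has at most two converted edges, $A\leftrightarrow W$ and $B\leftrightarrow W'$. Unless it has both and $D(A,W)=D(B,W')$, Lemma 2 gives a represented diagram that contains the walk, and the walk survives the surgeries. In the remaining case, choose $W$ as the target of the common block. The manipulated diagram then contains $A\leftrightarrow W\leftrightarrow B$. Since $W$ lies on the open walk, it is an ancestor of $\{A,B\}\cup\mathbf C$ along surviving arrows. It is a child of both $A$ and $B$ in $\mathcal M$, so those arrows lead to $\mathbf C$. Hence $A\leftrightarrow W\leftrightarrow B$ is m-connecting. ∎

## 4 INDEPENDENCE W.R.T. PAGs

A PAG leaves orientations open as well as confounders. We first reduce the problem to its LEGs.

**Lemma 4.** *Every diagram represented by a PAG is contained in a diagram represented by one of its LEGs.*

*Proof.* Let $\mathcal M$ represent $\mathcal G$, and let $\mathcal M'$ be a LEG containing the arrows of $\mathcal M$. Form $\mathcal G'$ by adding the remaining arrows of $\mathcal M'$ to $\mathcal G^*$. Each added arrow is parallel to a bi-directed edge of $\mathcal M\subseteq\mathcal G^*$.

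A set $S$ that is ancestral in $\mathcal M'$ is ancestral in $\mathcal G^*$, and the added arrows change no district or family of $\mathcal G^*[S]$. So $\mathcal G'[S]$ has the moral graph of $\mathcal G^*[S]$. This is also the moral graph of $\mathcal M'[S]$, because $\mathcal G^*$ and $\mathcal M'$ are Markov equivalent. Since $\mathcal G'$ has the same arrows as $\mathcal M'$, it is represented by $\mathcal M'$. ∎

**Corollary 5.** *A PAG entails a statement if and only if every one of its LEGs passes the test of Theorem 1. In particular, one test suffices if the PAG has no ∘–∘ edge.*

In general there are exponentially many LEGs. For single-world statements, the following lemma lets us discard all but two.

**Lemma 6.** *Let the LEG $\mathcal M'$ be obtained from the LEG $\mathcal M$ by reversing a covered arrow $U\to V$ with $U\notin\mathbf Y\cap\{A,B\}$. If $A$ and $B$ are m-connected given $\mathbf C$ in $\mathcal M^{AB}_{\mathbf Y}$, then they are also m-connected given $\mathbf C$ in $(\mathcal M')^{AB}_{\mathbf Y}$.*

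*Proof.* We begin with three facts.

(a) An invisible arrow $Z\to W$ of $\mathcal M$ with $Z\ne U$ is invisible in $\mathcal M'$.

(b) For $Z\in\mathrm{Pa}_{\mathcal M}(U)$, the arrow $Z\to U$ is invisible if and only if $Z\to V$ is.

(c) The arrow $V\to U$ is invisible in $\mathcal M'$.

Neither $U$ nor $V$ has a spouse in $\mathrm{Pa}_{\mathcal M}(U)\cup\{U,V\}$. Hence $D(V,U)=\{V\}$ in $\mathcal M'$, which gives (c). For the same reason, $D(Z,U)$ and $D(Z,V)$ are one set, the same in both graphs. A parent or spouse of this set is neither $U$, nor $V$, nor a child of either. It is thus adjacent to $U$ exactly when it is adjacent to $V$. This gives (b), and (a) for $W\in\{U,V\}$.

For any other $W$, the set $D=D(Z,W)$ is unchanged. Its only possible new parent is $V$, and this arises only when $U\in D$. In that case $U$ has a spouse in $D$, since $Z\ne U$. So $V$ was already a spouse of $D$ and is adjacent to $W$. This proves (a).

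Let $\mathcal K$ and $\mathcal K'$ be $\mathcal M$ and $\mathcal M'$ with their converted edges added and nothing deleted. The open walks of $\mathcal M^{AB}_{\mathbf Y}$ are the open walks of $\mathcal K$ that have no interior vertex in $\mathbf Y\setminus\mathbf C$ and have an arrowhead at each endpoint in $\mathbf Y$. The same holds for $\mathcal K'$. By (a), $\mathcal K'$ contains every edge of $\mathcal K$ except $U\to V$. It remains to remove this arrow from such a walk.

*Case 1: $V\notin\mathbf Y\cap\{A,B\}$.* By coveredness and (b), an edge of $\mathcal K$ from a third vertex into $U$ or $V$ can be redirected to the other, keeping its marks. Consider a maximal subwalk inside $\{U,V\}$ that uses the arrow. Call an end of it *headed* if the walk continues there along an edge with an arrowhead at that end, and *free* otherwise. The vertex at a free end is not in $\mathbf C$.

- If both ends are headed, then $V$ occurs as a collider, so $V\in\mathbf C$. Replace the subwalk by $V$.
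- If exactly one end is free, replace the subwalk by the vertex at that end.
- If both ends are free, replace it by their common vertex if they coincide, and by the edge $V\to U$ if they differ.

Redirect the edges at headed ends as needed. Doing this for each such subwalk gives the required walk in $\mathcal K'$.

*Case 2: $V\in\mathbf Y\cap\{A,B\}$, say $V=A$.* The arrow can only be the first edge, $A\leftarrow U$. If $U=B$, or if the next edge is out of $U$, replace it by $A\leftrightarrow U$, which is in $\mathcal K'$ by (c). Otherwise the next edge comes from some $Z$ into $U$. Skip $U$ by redirecting that edge to $A$, using coveredness or, for a converted edge, (b). ∎

We next construct a LEG $\mathcal M_{AB}$ in which $A$, and then $B$, has as few parents as possible. Maathuis and Colombo (2015) use a similar choice for a single variable. We use the standard fact that a chordal graph can be ordered so that the earlier neighbors of each vertex form a clique, starting with any given clique in any order. Orienting $\Sigma$ along such an order gives a LEG.

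If $A$ and $B$ are adjacent in $\Sigma$, put $S=\{A\}$ and start the order with $A,B$. Otherwise, remove $B$ and its neighbors from $\Sigma$, and let $Q$ be the component of $A$. Let $S$ be the set of vertices outside $Q$ with a $\Sigma$-neighbor in $Q$. Then $S$ consists of neighbors of $B$. It is empty or a minimal separator of $A$ and $B$, so it is a clique. Order $\Sigma[Q\cup S]$ starting with $A$. Order $\Sigma-Q$ starting with $S$ and then $B$, and append its vertices outside $S$ to the first order.

In either case we obtain a LEG $\mathcal M_{AB}$ in which, within $\Sigma$, the vertex $A$ has no parents and $B$ has parent set $S$. Define $\mathcal M_{BA}$ symmetrically.

**Theorem 4 (one world, given a PAG).** *Let $\mathbf y$ be a world on $\mathbf Y$, let $\mathbf C\subseteq\mathbf O$, and let $A,B\notin\mathbf C$ be distinct. A PAG entails $A(\mathbf y)\perp\!\!\!\perp B(\mathbf y)\mid\mathbf C(\mathbf y)$ if and only if $A$ and $B$ are m-separated by $\mathbf C$ in $\mathcal M^{AB}_{\mathbf Y}$ for both $\mathcal M=\mathcal M_{AB}$ and $\mathcal M=\mathcal M_{BA}$. Hence entailment of single-world statements is decidable in polynomial time.*

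*Proof.* By Corollary 5 and Theorem 3, the statement is entailed exactly when the separation holds for every LEG. Suppose it fails for a LEG $\mathcal M$. By symmetry, assume that $B$ is not an ancestor of $A$ in $\mathcal M$.

Then $S\subseteq\mathrm{Pa}_{\mathcal M}(B)$. This is clear if $A$ and $B$ are adjacent in $\Sigma$. Otherwise each $Z\in S$ lies on a chordless path $B,Z,\dots,A$ of $\Sigma$ through $Q$. Since $\Sigma$ is oriented without unshielded colliders, $B\to Z$ would make this whole path directed.

It follows that $\mathcal M_{AB}$ retains every arrow of $\mathcal M$ out of $A$ or $B$. Lemma 6 therefore applies to each reversal in the sequence from $\mathcal M$ to $\mathcal M_{AB}$ given by Proposition 2. So the separation fails for $\mathcal M_{AB}$.

Statements about sets reduce to statements about pairs, because m-separation does. ∎

The case in which at most one of $A$ and $B$ lies in $\mathbf Y$ corresponds to Pearl's first two rules, and Jaber et al. (2022) give an exact criterion for it. Theorem 4 adds the case of two manipulated endpoints. Unless P = NP, it has no efficient extension to a second world, or to the full generality of Theorem 3.

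**Theorem 5 (hardness, given a PAG).** *The following problems are coNP-complete.*

1. *Decide whether a PAG entails a statement. This remains hard when the statement mentions only the actual world and one other.*
2. *Decide whether $A$ and $B$ are m-separated by $\mathbf C$ in $\mathcal G_{\overline{\mathbf X}}$ for every $\mathcal G$ represented by a PAG, where $\mathbf X$ need not be contained in $\mathbf C$.*

*Proof.* By Lemma 4, a negative answer is witnessed by a LEG, which can be checked using Theorem 1 or Theorem 3. So both problems are in coNP.

For hardness we use paths that avoid forbidden pairs (Gabow et al. 1976). Take a 3-CNF formula with $c$ clauses in which every variable occurs with both signs. Build a multigraph $\Gamma$ with junctions $r_0,\dots,r_c$. For each literal occurrence $o$ in clause $j$, add a separate route from $r_{j-1}$ to $r_j$. This route has one edge $(o,o')$ for each occurrence $o'$ of the opposite literal. Pair $(o,o')$ with $(o',o)$. A path from $r_0$ to $r_c$ selects one occurrence from each clause. So the formula is satisfiable exactly when some such path uses at most one edge of each pair.

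Now build a DAG whose variables include the vertices of $\Gamma$. For each edge $e=rr'$, add four variables and the arrows

$$r\to I_e\leftarrow X_e,\qquad Y_e\to J_e\leftarrow r'.$$

For each pair $\{e,f\}$, add a variable $Z_{ef}$ and the chain

$$X_e\to Y_e\to Z_{ef}\to Y_f\to X_f.$$

The PAG of this DAG has arrowheads at all $I_e$ and $J_e$, and circles elsewhere. Its LEGs keep the arrows into $I_e$ and $J_e$, and orient each chain without a collider. Let $\mathbf X=\{X_e\}$, and let the world $\mathbf y$ assign values to all the $Y_e$. The two questions are:

1. Is $r_0\perp\!\!\!\perp r_c\mid\{Z_{ef}\}\cup\{J_e\}\cup\{I_e(\mathbf y)\}$ entailed?
2. Are $r_0$ and $r_c$ always m-separated by $\{Z_{ef}\}\cup\{J_e\}\cup\{I_e\}$ in $\mathcal G_{\overline{\mathbf X}}$?

Suppose a path in $\Gamma$ uses at most one edge of each pair. Take as $\mathcal G$ a LEG with $X_e\to Y_e$ for each edge $e$ of the path. For the first question, $H(\mathcal G)$ contains

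$$r-\varepsilon_{I_e}-X_e-\varepsilon_{Y_e}-Y_e-\varepsilon_{J_e}-r'.$$

For the second, $\mathcal G_{\overline{\mathbf X}}$ contains the open path $r\to I_e\leftarrow X_e\to Y_e\to J_e\leftarrow r'$. Concatenating these pieces shows that both answers are no.

Conversely, suppose either answer is no. By Lemmas 4 and 3, it is no for a diagram $\mathcal G$ that is represented by a LEG and consists of that LEG together with bi-directed edges parallel to its arrows. No inner vertex of a chain has arrowheads from both of its chain neighbors. Indeed, it is a parent of one of them, so Proposition 1 would make the two neighbors adjacent.

Call $e$ *passable* if some edge between $X_e$ and $Y_e$ has an arrowhead at $Y_e$. This forces $Y_e\to Z_{ef}$. Hence at most one edge of each pair is passable, and it suffices to connect $r_0$ to $r_c$ by passable edges.

For the second question, an m-connecting path cannot contain any $Z_{ef}$, which would be a conditioned non-collider. The path therefore follows edges $e$ of $\Gamma$. It crosses each by $X_e\to Y_e$, the only edge between these two variables that can survive the surgery. So each such $e$ is passable.

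For the first question, map $H(\mathcal G)$ to $\Gamma$ as follows. The term and noise of a vertex $r$ go to $r$. For $e=rr'$, the terms and noises of $X_e$ and $I_e$ go to $r$, and those of $Y_e$ and $J_e$ go to $r'$. The only term of $Z_{ef}$ is conditioned on. Its noise can be adjacent only to vertices belonging to a neighbor with an edge into $Z_{ef}$. There is at most one such neighbor, and we map the noise to that neighbor's image, or discard it if it is isolated.

An edge of $H(\mathcal G)$ whose ends have different images must now come from an edge between some $X_e$ and $Y_e$. If $e$ is not passable, that edge is $Y_e\to X_e$. But then the only term of $X_e$ in $N$ is $X_e(\mathbf y)$, which has no parent term, so the arrow contributes nothing to $H(\mathcal G)$. Thus a path from $r_0$ to $r_c$ in $H(\mathcal G)$ maps to a walk along passable edges. ∎

## 5 ILLUSTRATION

Consider the running example of Zhang (2007), with income $I$, parents' smoking habits $PSH$, smoking $S$, genotype $G$ and lung cancer $L$. Its MAG has the arrows

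$$I\to S,\qquad PSH\to S,\qquad G\to S,\qquad G\to L,\qquad S\to L.$$

Only $S\to L$ is visible. The block $\{G\}$ has two targets, $S$ and $L$. We ask whether

$$S(g')\perp\!\!\!\perp L(g,s)\mid G.$$

This is the cross-world condition of mediation analysis, taken within each actual genotype. The noise graph has three components, containing $\varepsilon_S$, $\varepsilon_L$ and $\varepsilon_G$ respectively. Every route from the first to the second uses both outputs of $s_{\{G\}}$. So the statement is entailed, with certificate $K=\{s_{\{G\}}\}$. The PAG has no ∘–∘ edge, so it entails the statement too.

Neither $S(g')\perp\!\!\!\perp G$ nor $L(g,s)\perp\!\!\!\perp G$ is entailed, since each is refuted by a path that uses one input and one output. Genotype may be confounded with smoking or with cancer, but not with both. Zhang's lower-manipulation of $G$ and $S$ contains $S\leftrightarrow G\leftrightarrow L$, so it misses the entailed statement even when $g=g'$.

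Our second example shows why admissible paths must not repeat vertices. Apply Theorem 2 to the graph with matched edges $PQ$ and $UV$ and unmatched edges $AP$, $PB$, $QU$ and $QV$. The walk $A,P,Q,U,V,Q,P,B$ alternates. Its trace in the switch graph never uses two outputs of a switch in succession and never immediately retraces an edge. A search that checked only these local conditions would report a connection.

Yet there is no augmenting path, and the independence is entailed, with certificate $K=\{s_{\{P\}}\}$. The walk needs one confounder at $P$ on the way out and an incompatible one on the way back. The triangle $QUV$ is a blossom in the sense of Edmonds.

## 6 CONCLUSION

The DAGs represented by a MAG agree on a counterfactual independence exactly when an associated matching cannot be augmented. For Zhang's surgeries only the confounders at the two endpoints matter, so m-separation suffices once the surgery is allowed to depend on those endpoints. Across worlds, confounders along the whole path matter, and the full matching problem appears. The unknown orientations of a PAG cost only a second MAG in one world, but they make the two-world problem coNP-complete.

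Our completeness results let the ranges of the variables be as large as needed. If the ranges are fixed, for instance to be binary, the criteria remain sound, but further independences may be entailed. We have not determined which of these are unanimous over a MAG. We have also excluded selection bias, and it remains open whether Theorem 1 extends to MAGs with undirected edges.
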